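# Exactly Unbiased Natural Policy Gradients for Unichain Average Reward Constrained MDPs: A Sharp Variance Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-level Monte Carlo (MLMC) estimators for Markovian data are truncated, and hence biased, because otherwise their expected length or their variance is infinite. We show that in finite unichain MDPs the truncation can be removed, and we determine the price. Let $C$ be the unknown sum of the hitting and target times, and let $v$ be nondecreasing. An exactly unbiased single-trajectory estimator of the natural policy gradient with finite expected length and variance $O(Cv(C))$ exists if and only if $\sum_m 1/v(m)<\infty$. The same criterion holds for the policy gradient and, with variance $O(v(C))$, for the average reward. The construction rests on one fact: smoothly weighted MLMC corrections decay faster than any polynomial once they are conditioned on the transition counts. For constrained MDPs we obtain $O(\sqrt T)$ regret and violation up to the policy approximation error, with no critic, no burn-in, no factor of $\log T$ and no knowledge of $C$.

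## 1 Introduction

A controller that runs indefinitely under a safety or resource budget must learn from a single trajectory. The standard model is the average-reward constrained Markov decision process (CMDP). Policy gradient methods for this model need stationary quantities, which a finite stretch of trajectory reflects only approximately.

MLMC reduces the resulting bias cheaply (Dorfman and Levy, 2022; Beznosikov et al., 2023). Satheesh and Aggarwal (2026) extended it to unichain CMDPs, replacing the mixing time by a hitting time $C_{\rm hit}$ and a target time $C_{\rm tar}$. Their estimator is truncated at a length $T_{\max}$. Their algorithm also uses a critic and a burn-in, both tuned from upper bounds on these constants.

The two constants say something that a mixing time does not: the trajectory keeps returning to states it has already seen. This suggests a question. *Can these returns be used to remove the bias altogether, without knowing any recurrent state or time scale, and what is the least variance at which this is possible?*

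### 1.1 Challenges and Contributions

There are two obstacles. First, the level-$j$ MLMC correction has second moment of order $2^{-j}$, even for independent data. If level $j$ is drawn with probability $p_j$, then $(\sum_j2^jp_j)(\sum_j2^{-j}/p_j)=\infty$ by Cauchy–Schwarz. Second, regenerative methods wait for a return to a chosen state, and in a unichain MDP that state may be transient.

**Averaging over Rearrangements.** We average each correction over all paths with the observed transition counts. This preserves its mean and exploits the best regeneration state without identifying it.

**Smooth Windows.** With smooth time weights, the averaged correction decays faster than any power of the length. This leaves enough room to differentiate with respect to the policy.

Our results are the following.

- We construct exactly unbiased estimators of the average reward, the policy gradient and the natural policy gradient (NPG). They use at most three transitions in expectation (Theorem 3).
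- We show that they attain every achievable dependence of the variance on $C$, up to a constant factor (Theorem 4).
- We derive a single-loop primal-dual method with regret and violation $O(T\sqrt{\epsilon_{\rm bias}}+C^2\log^2(2C)\sqrt T)$ (Theorem 5).

**Table 1.** Estimators of stationary quantities. Here $\varepsilon>0$ is arbitrary.

| Work | Access | Target | Unbiased | Expected length | Variance |
|---|---|---|---|---|---|
| Glynn and Rhee (2014) | coupled chains | mean | yes | finite | finite |
| Wang and Rhee (2026) | coupled chains | gradient | yes | finite | finite |
| Satheesh and Aggarwal (2026) | one trajectory | mean | no | $O(\log T_{\max})$ | $O(C^2\log T_{\max})$ |
| **Theorem 3** | one trajectory | mean | yes | $\le3$ | $O(C\log^{1+\varepsilon}C)$ |
| **Theorem 3** | one trajectory | gradient, NPG | yes | $\le3$ | $O(C^2\log^{1+\varepsilon}C)$ |
| **Theorem 4** | one trajectory | all three | yes | finite | $\varepsilon=0$ is impossible |

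## 2 Formulation

Consider a CMDP with finite state and action spaces, kernel $P$, reward $r\in[0,1]$ and cost $c\in[-1,1]$. Policies $\pi_\theta$ are indexed by $\theta\in\mathbb R^d$.

**Assumption 1 (Unichain).** Every stationary policy induces exactly one recurrent class.

Let $d^\theta$ and $\nu^\theta$ be the stationary state and state-action laws of $\pi_\theta$. For $g\in\{r,c\}$, let $J_g(\theta)=\nu^\theta g$, and let $V_g^\theta$ and $A_g^\theta$ be the value and advantage functions. The score, Fisher matrix and NPG direction are
$$\psi=\nabla_\theta\log\pi_\theta(a|s),\qquad F(\theta)=\nu^\theta(\psi\psi^\top),\qquad \omega_g^*(\theta)=F(\theta)^{-1}\nabla J_g(\theta).$$

**Assumption 2 (Slater).** Some stationary policy has $J_c\ge\delta$, for a known $\delta\in(0,1)$.

Let $\pi^*$ maximize $J_r$ over stationary policies with $J_c\ge0$. Write $d^*,\nu^*,J_g^*$ for its stationary laws and values, and set
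$$\mathrm{Reg}_T=\sum_{t<T}\big(J_r^*-r(s_t,a_t)\big),\qquad \mathrm{Viol}_T=-\sum_{t<T}c(s_t,a_t).$$

Let $T_x=\inf\{t\ge0:s_t=x\}$. Following Ganesh and Aggarwal (2025), $C^\theta_{\rm hit}$ is the largest expected time to enter the recurrent class. The target time is $C^\theta_{\rm tar}=\sum_xd^\theta(x)\mathbb E_sT_x$, which is the same for every recurrent $s$. Put
$$C^\theta=\max\{1,\,C^\theta_{\rm hit}+C^\theta_{\rm tar}\},\qquad \kappa_\theta=\max\Big\{1,\ \tfrac12\min_x\max_s\mathbb E^\theta_sT_x\Big\},$$
and let $C$ and $\kappa$ be their suprema over $\theta$.

Our upper bounds use $\kappa_\theta$, which is at most $C^\theta$ (Lemma 7) and can be far smaller. A recurrent class of $m$ states forces $C^\theta_{\rm tar}\ge(m-1)/2$ (Hunter, 2006). By contrast, $\kappa_\theta$ is small whenever a single state is easy to reach.

A **single-trajectory estimator** follows $\pi_\theta$ from the current state and observes states, actions, rewards, costs and scores. It stops after $N$ transitions and returns an output. The stopping decision and the output may use these observations and private randomness. The estimator is not told the state space, and it cannot reset the chain.

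**Notation.** For a function $f$ of state and action, $f_t=f(s_{t-1},a_{t-1})$ is its value on transition $t\ge1$. We write $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. The symbol $\lesssim$ hides factors depending only on the window $\varphi$, the orders $m,p$ in Lemmas 1, 2 and 7, and the constants $G_1,G_2,\mu,\delta$ of the assumptions.

## 3 Algorithm

### 3.1 Primal-Dual Framework

With exact information, one would iterate
$$\theta_{k+1}=\theta_k+\alpha\big(\omega_r^*(\theta_k)+\lambda_k\omega_c^*(\theta_k)\big),\qquad \lambda_{k+1}=\mathcal P_{[0,2/\delta]}\big[\lambda_k-\alpha J_c(\theta_k)\big],\tag{1}$$
where $\mathcal P$ denotes projection. We implement (1) with estimation errors whose conditional mean is exactly zero.

### 3.2 Key Algorithmic Innovations

**Smooth windows.** Fix a $C^\infty$ function $\varphi\ge0$ supported in $[1/2,3/4]$ with integral one. Let $w(u)=\varphi(u)-2\varphi(2u)$. Then $w$ is supported in $[1/4,3/4]$ and has integral zero. For $n=2^j$, define
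$$M_jf=\frac1n\sum_{t=1}^n\varphi(t/n)f_t,\qquad \Delta_jf=\frac1n\sum_{t=1}^nw(t/n)f_t.$$
Thus $\Delta_0f=M_0f=0$, and $\Delta_jf=M_jf-M_{j-1}f$ for $j\ge1$.

**Rearrangements.** Two paths of length $n$ are in the same *class* if they have the same initial state and the same multiset of transitions $(s,a,s')$. For a statistic $Y$ of such a path, let $\langle Y\rangle$ be its average over the class. This operation involves neither $P$ nor $\theta$. Paths in a class are equally likely, so under every policy $\langle Y\rangle$ is the conditional expectation of $Y$ given the class. Our level correction is
$$D_jf=\langle\Delta_jf\rangle.$$

The visits to a state $x$ cut a path into a prefix, a sequence of complete excursions from $x$, and a suffix. Let $L_x$ be the length of the longest piece, with $L_x=n$ if $x$ is not visited. Let $\Pi_xY$ be the average of $Y$ over all orders of the complete excursions.

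**Lemma 1 (Cancellation to all orders).** Let $f$ take values in the unit ball of a Euclidean space. For every path of length $n=2^j$, every state $x$ and every integer $m\ge1$,
$$\|\Pi_x\Delta_jf\|\lesssim(L_x/n)^m.$$

**Lemma 2 (Decay of the levels).** Under Assumption 1, for the same $f$, every initial state and all integers $m,p\ge1$,
$$\|D_jf\|_p\lesssim\min\{1,\kappa_\theta2^{-j}\}^m,\qquad \sum_{j\ge0}\mathbb ED_jf=\nu^\theta f.$$

**Technical Novelty.** Ordinary MLMC corrections have size $n^{-1/2}$, and this is what forces truncation. Lemma 2 replaces that rate by $n^{-m}$ for every $m$, with constants independent of the number of states. Lemma 1 is a statement about a fixed path, so periodicity and transient states need no separate treatment.

### 3.3 Estimation Procedures

**Policy gradient.** The level-$j$ term is
$$\Gamma_j=\Big(\sum_{t=1}^{2^j}\psi_t\Big)D_jg.$$

**Natural policy gradient.** For a symmetric matrix $X$, let $\Phi(X)$ replace each eigenvalue $y$ by $1/\max\{y,\mu/2\}$, where $\mu$ is the Fisher lower bound of Assumption 4. Put $B_j=\Phi(M_j(\psi\psi^\top))$. For $i\le j$, evaluate the following statistic on the segment formed by transitions $2^i+1,\dots,2^i+2^j$:
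$$W_{ij}=\begin{cases}B_j,&i=j,\\ \langle B_j-B_{j-1}\rangle,&i<j.\end{cases}$$
The level-$j$ term is $\Omega_j=\sum_{i=0}^jW_{ij}\Gamma_i$. It uses the first $2^{j+1}$ transitions.

**Choice of level.** Call $v:[1,\infty)\to(0,\infty)$ *admissible* if it is nondecreasing and $\sum_{m\ge1}1/v(m)\le1$. Set
$$p_j=\frac{2^{-j}}{24}\sum_{i\ge0}\frac{2^{\,i-|i-j|/2}}{v(2^i)}\quad(j\ge1),\qquad p_0=1-\sum_{j\ge1}p_j.\tag{2}$$
Draw $Q\sim(p_j)$, follow $\pi_\theta$ for $N=2^{Q+1}$ transitions, and return
$$\hat J_g=D_Qg/p_Q,\qquad \widehat{\nabla J}_g=\Gamma_Q/p_Q,\qquad \hat\omega_g=\Omega_Q/p_Q.\tag{3}$$

### 3.4 Parameter Updates

**Algorithm 1.** Set $\lambda_0=0$, $\alpha=T^{-1/2}$ and $v(u)=4u\log^2(2u)$, which is admissible. In epoch $k$, continue from the current state and compute (3) under $\pi_{\theta_k}$ with a fresh level $Q_k$. Then apply (1) with $\hat\omega_r,\hat\omega_c,\hat J_c$ in place of $\omega_r^*,\omega_c^*,J_c$.

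## 4 Assumptions

**Assumption 3 (Scores).** Each $\pi_\theta(a|s)$ is positive. Its score has norm at most $G_1$ and is $G_2$-Lipschitz in $\theta$.

**Assumption 4 (Fisher non-degeneracy).** $F(\theta)\succeq\mu I$ for all $\theta$, for a known $\mu>0$.

**Definition (Policy approximation error).**
$$\epsilon_{\rm bias}=\sup_{\theta,\ 0\le\lambda\le2/\delta}\ \tfrac12\,\mathbb E_{\nu^*}\Big[\big(A_r^\theta+\lambda A_c^\theta-\psi^\top(\omega_r^*(\theta)+\lambda\omega_c^*(\theta))\big)^2\Big].$$

**Comments on Assumptions 3–4.** These are the conditions on the policy class used by Satheesh and Aggarwal (2026). Their conditions on critic features are not needed. Assumption 2 and $\epsilon_{\rm bias}$ enter only the regret bound.

## 5 Theoretical Analysis

### 5.1 Exact Estimation

**Theorem 3 (Unbiased estimators).** Let Assumptions 1 and 3 hold, and let $v$ be admissible. For every $\theta$ and every initial state, $\mathbb EN\le3$ and
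$$\mathbb E\hat J_g=J_g(\theta),\qquad \mathbb E\hat J_g^2\lesssim v(\kappa_\theta),$$
$$\mathbb E\widehat{\nabla J}_g=\nabla J_g(\theta),\qquad \mathbb E\|\widehat{\nabla J}_g\|^2\lesssim\kappa_\theta\,v(\kappa_\theta).$$
If $F(\theta)\succeq\mu I$ at this $\theta$, then also
$$\mathbb E\hat\omega_g=\omega_g^*(\theta),\qquad \mathbb E\|\hat\omega_g\|^2\lesssim\kappa_\theta\,v(\kappa_\theta).$$

Unbiasedness holds from every state, so the errors of consecutive calls are martingale differences. Averaging $k$ calls along one trajectory therefore divides the variance bound by $k$.

### 5.2 Necessity of the Summability Condition

Let $q=0$ when the target is $J_r$, and $q=1$ when it is $\nabla J_r$ or $\omega_r^*$.

**Theorem 4 (Converse).** Take actions $a=\pm1$ and the policy $\pi_\theta(a|s)\propto e^{\theta a}$ at $\theta=0$, where $F=1$. Let $v$ be positive and nondecreasing. Suppose that on every finite unichain MDP a single-trajectory estimator is unbiased, has finite expected length, and has variance at most $(C^\theta)^qv(C^\theta)$. Then $\sum_m1/v(m)<\infty$.

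Every nondecreasing $v$ with $\sum_m1/v(m)<\infty$ becomes admissible after multiplication by a constant. Theorems 3 and 4 therefore answer the question of Section 1:

> Variance $O(C^qv(C))$ is achievable with no bias and finite expected length if and only if $\sum_m1/v(m)<\infty$.

For the NPG, for example, variance $O(C^2\log C\,(\log\log C)^2)$ is achievable and $O(C^2\log C\,\log\log C)$ is not.

### 5.3 Regret and Constraint Violation Bounds

Let $\mathcal K(\theta)=\mathbb E_{s\sim d^*}\mathrm{KL}(\pi^*(\cdot|s)\,\|\,\pi_\theta(\cdot|s))$.

**Theorem 5 (Regret).** Under Assumptions 1–4, for every $T\ge1$ and every initial state, Algorithm 1 satisfies
$$\max\{\mathbb E\,\mathrm{Reg}_T,\ \mathbb E\,\mathrm{Viol}_T\}\lesssim T\sqrt{\epsilon_{\rm bias}}+\big(\mathcal K(\theta_0)+\kappa^2\log^2(2\kappa)\big)\sqrt T.$$

Satheesh and Aggarwal (2026) state the bound $\tilde O\big(T(\sqrt{\epsilon_{\rm bias}}+\sqrt{\epsilon_{\rm app}})+C_{\rm tar}^2C\sqrt T\big)$. Theorem 5 removes the critic error $\epsilon_{\rm app}$ and the powers of $\log T$, and it bounds the costs actually incurred. Its worst-case dependence on $C$ is nearly quadratic instead of cubic, although their coefficient can be smaller when $C_{\rm hit}$ is much larger than $C_{\rm tar}$.

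**Proof Sketch of Theorem 5.** The usual potential argument has no bias terms, so it holds at every stopping epoch. The sum over the first $T$ steps is a nonnegative combination of such stopped sums, with total weight $\mathbb EN\le3$. A Lipschitz bound on $V_g^\theta$ then converts stationary values into realized ones. Appendix E gives the details.

### 5.4 Computation

**Proposition 6 (Implementation).**

(a) Theorems 3 and 5 hold for a randomized implementation whose expected running time, given $N$, is polynomial in $N$ and $d$.

(b) There is a variant of (3) that is unbiased and has finite variance on every instance covered by Theorem 3. Its expected number of arithmetic operations and function evaluations is bounded in terms of $d$ alone.

## 6 Conclusion

In finite unichain MDPs, averaging smooth MLMC corrections over rearrangements removes the truncation bias completely, even for the natural policy gradient. One summability condition describes the price of not knowing the hitting and target times. With these estimators, constrained policy optimization needs only a single stochastic primal-dual loop.

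## Appendix A. Related Works

### A.1 Unbiased Estimation for Markov Chains

Drawing one random term of a telescoping series is the single-term estimator of Rhee and Glynn (2015). For stationary means, Glynn and Rhee (2014) and Jacob et al. (2020) make the terms small by coupling chains. Wang and Rhee (2026) do the same for derivatives. An agent on one trajectory cannot run such couplings.

Regenerative gradient methods use a known recurrent state (Marbach and Tsitsiklis, 2001). Exact sampling from an unknown chain needs prior information, such as the number of states (Asmussen et al., 1992). Cancelling the linear part of a smooth function of a mean, as we do for $F^{-1}$, follows Blanchet and Glynn (2015).

The sufficiency of transition counts is classical (see Diaconis and Freedman, 1980). The closest precursor of our averaging step is the permutation of regenerative cycles to reduce variance (Calvin and Nakayama, 1998; Calvin et al., 1999). Smooth weights are known to accelerate averages along quasiperiodic orbits (Das and Yorke, 2018), but alone they do not improve the rate $n^{-1/2}$ for random data. To our knowledge, the decay in Lemmas 1–2 and the criterion in Theorems 3–4 are new.

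### A.2 Average-Reward Constrained MDPs

Our potential argument follows Agarwal et al. (2021), Ding et al. (2020) and Xu et al. (2025). For ergodic CMDPs, Naskar and Aggarwal (2026) obtain the rate $\tilde O(T^{-1/2})$ without knowing the mixing time. Their estimators are truncated, and their bound retains a critic error and logarithms of $T$.

## Appendix B. The Rearranged MLMC Corrections

**Proof of Lemma 1.** Write $L=L_x$. If $L>n/16$, the claim follows from $\|\Delta_jf\|\le\|w\|_\infty$. So assume $L\le n/16$. The prefix and suffix then lie outside the support of $t\mapsto w(t/n)$ and contribute nothing.

Let $\ell_0$ be the length of the prefix and $\ell_1,\ell_2,\dots$ the lengths of the excursions. Give excursion $i$ an independent uniform label $U_i\in[0,1]$, and sort the excursions by label. This produces a uniformly random order.

Suppose transition $t$ is the $e$-th transition of excursion $i$. Its new position, divided by $n$, is $u_0+\beta U_i+\xi$, where
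$$u_0=\frac{\ell_0+e}{n},\qquad \beta=\frac1n\sum_{i'\ne0,i}\ell_{i'},\qquad \xi=\frac1n\sum_{i'\ne0,i}\ell_{i'}\big(\mathbf 1\{U_{i'}<U_i\}-U_i\big).$$
We have $u_0\le1/8$ and $u_0+\beta\ge7/8$. Hence the support of $w$ lies strictly inside $(u_0,u_0+\beta)$.

*Every Taylor term has mean zero.* Given $U_i=u$, a product of $k$ indicators $\mathbf 1\{U_{i'}<u\}$ has expectation $u^{k'}$, where $k'\le k$ is the number of distinct indices. Expanding $\xi^k$ shows that $h_k(u)=\mathbb E[\xi^k\mid U_i=u]$ is a polynomial of degree at most $k$. Its $k$-th derivative is therefore a constant. Integrating by parts $k$ times, with no boundary terms, gives
$$\mathbb E\big[w^{(k)}(u_0+\beta U_i)\,\xi^k\big]=(-\beta)^{-k}\,h_k^{(k)}\int_0^1w(u_0+\beta u)\,du=0\qquad(k\ge0).$$

*The remainder is small.* Define
$$R_t=w(u_0+\beta U_i+\xi)-\sum_{k<2m}w^{(k)}(u_0+\beta U_i)\,\frac{\xi^k}{k!},$$
and put $R_t=0$ on the prefix and suffix. Taylor's theorem gives $|R_t|\lesssim\xi^{2m}$. Given $U_i$, the variable $\xi$ is a sum of independent centered terms whose squared ranges sum to at most $L/n$. Hoeffding's inequality then gives $\|R_t\|_p\lesssim(L/n)^m$.

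Taking expectations over the labels only, we conclude that
$$\Pi_x\Delta_jf=\mathbb E\Big[\frac1n\sum_tR_tf_t\Big],\qquad \Big\|\frac1n\sum_tR_tf_t\Big\|_p\lesssim(L/n)^m.\tag{4}$$
This proves the lemma. ∎

**Proof of Lemma 2.** The bound is trivial for $n=2^j<\kappa_\theta$, so let $n\ge\kappa_\theta$. Choose $x$ with $\max_s\mathbb E_sT_x\le2\kappa_\theta$.

All paths in a class visit $x$ equally often. Each fixed permutation of the excursion indices is therefore a bijection of the class, and so $D_jf=\langle\Pi_x\Delta_jf\rangle$. Jensen's inequality, Lemma 1 with order $m+1$, and Lemma 7(c) give
$$\mathbb E\|D_jf\|^p\lesssim\mathbb E(L_x/n)^{(m+1)p}\lesssim(\kappa_\theta/n)^{(m+1)p-1}\le(\kappa_\theta/n)^{mp}.$$
Finally, $\sum_{i\le j}\mathbb ED_if=\mathbb EM_jf$, which tends to $\nu^\theta f$ by Lemma 7(d). ∎

## Appendix C. NPG Analysis

**Proof of Theorem 3.** Put $\epsilon_j=\min\{1,\kappa_\theta2^{-j}\}$. All bounds below are uniform in the initial state. By Lemma 2, $\sum_j\mathbb ED_jg=J_g$ and $\|D_jg\|_2\lesssim\epsilon_j$.

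*Step 1: the gradient.* The scores are bounded martingale differences, so (12) gives $\|\sum_{t\le n}\psi_t\|_4\lesssim\sqrt n$. Hölder's inequality and Lemma 2 yield $\|\Gamma_j\|_2\lesssim2^{j/2}\epsilon_j^2$. Consequently,
$$\|\Gamma_j\|_2\lesssim\sqrt{\kappa_\theta}\,\epsilon_j,\qquad \sum_j\|\Gamma_j\|_2\lesssim\sqrt{\kappa_\theta}.\tag{5}$$

As a function of the path, $D_jg$ does not depend on $\theta$. Differentiating a finite sum over paths gives $\nabla_\theta\mathbb E^\theta D_jg=\mathbb E^\theta\Gamma_j$.

For a state $x$ reachable from everywhere, the numbers $\mathbb E_s^\theta T_x$ solve a nonsingular linear system that is continuous in $\theta$. Thus $\kappa_\theta$ is locally bounded, and $\sum_j\mathbb E^\theta\Gamma_j$ converges locally uniformly. We may therefore differentiate $J_g=\sum_j\mathbb E^\theta D_jg$ term by term:
$$\sum_j\mathbb E\Gamma_j=\nabla J_g,\qquad \|\nabla J_g\|\lesssim\sqrt{\kappa_\theta}.\tag{6}$$

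*Step 2: the inverse Fisher matrix.* For every symmetric $E$, in operator norm,
$$\|\Phi(F+E)-F^{-1}+F^{-1}EF^{-1}\|\le14\mu^{-3}\|E\|^2.\tag{7}$$
Indeed, if $\|E\|\le\mu/2$, the matrix on the left equals $F^{-1}E(F+E)^{-1}EF^{-1}$, whose norm is at most $2\mu^{-3}\|E\|^2$. Otherwise its norm is at most $3/\mu+\|E\|/\mu^2\le14\mu^{-3}\|E\|^2$.

View $\psi\psi^\top$ as a vector of Frobenius norm at most $G_1^2$. By (7) and Lemma 7(d), $\mathbb EB_j\to F^{-1}$ and
$$\big\|B_j-B_{j-1}+F^{-1}\Delta_j(\psi\psi^\top)F^{-1}\big\|_2\lesssim\epsilon_j.\tag{8}$$
The operator $\langle\cdot\rangle$ contracts $L^2$ and turns $\Delta_j$ into $D_j$. Lemma 2 therefore gives $\|\langle B_j-B_{j-1}\rangle\|_2\lesssim\epsilon_j$.

*Step 3: the product.* Let $\mathcal F_t$ be generated by the first $t$ transitions. The variable $\Gamma_i$ is $\mathcal F_{2^i}$-measurable, and $W_{ij}$ uses only later transitions. By the Markov property and Step 2,
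$$\|W_{ij}\Gamma_i\|_2\lesssim\epsilon_j\|\Gamma_i\|_2\quad(i<j),\qquad \|W_{jj}\Gamma_j\|_2\le\tfrac2\mu\|\Gamma_j\|_2.$$
Together with (5), this gives
$$\|\Omega_j\|_2\lesssim\sqrt{\kappa_\theta}\,\epsilon_j.\tag{9}$$
It also shows that $\sum_{i\le j}W_{ij}\Gamma_i$, summed over both indices, converges absolutely in $L^2$. For each $i$, telescoping gives $\sum_{j\ge i}\mathbb E[W_{ij}\mid\mathcal F_{2^i}]=F^{-1}$. Hence
$$\sum_j\mathbb E\Omega_j=F^{-1}\sum_i\mathbb E\Gamma_i=\omega_g^*.$$

*Step 4: randomizing the level.* Cauchy condensation gives $\sum_i2^i/v(2^i)\le2$. Also $\sum_{k\in\mathbb Z}2^{-|k|/2}<6$. So (2) implies $\sum_{j\ge1}2^{j+1}p_j\le1$. In particular $p_0>0$ and $\mathbb EN\le3$.

Let $Y_j$ be $D_jg$, $\Gamma_j$ or $\Omega_j$. In each case $Y_0=0$, and
$$\mathbb E[Y_Q/p_Q]=\sum_j\mathbb EY_j,\qquad \mathbb E\|Y_Q/p_Q\|^2=\sum_{j\ge1}\|Y_j\|_2^2/p_j.$$
The first identity proves unbiasedness. For the second, choose $i$ with $2^i\le\kappa_\theta<2^{i+1}$ and keep only the $i$-th term of (2):
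$$\sum_{j\ge1}\frac{\epsilon_j^2}{p_j}\le24\,v(2^i)\Big(\sum_{j\le i}2^{-(i-j)/2}+4\sum_{j>i}2^{-(j-i)/2}\Big)\lesssim v(\kappa_\theta).$$
The three second-moment bounds now follow from Lemma 2, (5) and (9). ∎

## Appendix D. Lower Bound

**Proof of Theorem 4.** Define an MDP with parameters $\rho\in(0,1)$, $H\in\mathbb N$ and $\iota\in\{0,1\}$ as follows.

- The states are $0,1,\dots,2H$, and the chain starts at $0$.
- From $0$ it moves to $1$ with probability $\rho$ and otherwise stays, whatever the action.
- From $y\ge1$, action $a$ leads to $y+a$ with probability $3/4$ and to $y-a$ otherwise. The result is clipped to $[1,2H]$.
- The reward is $\iota\mathbf 1\{y>H\}$ and the cost is zero.

Every policy has the single recurrent class $\{1,\dots,2H\}$. On this class, detailed balance gives $d^\theta(y)\propto z^y$ with $z=(2+\tanh\theta)/(2-\tanh\theta)$. Hence $J_r=\iota z^H/(1+z^H)$.

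At $\theta=0$ the target equals $\iota\Lambda$, where $\Lambda=1/2$ if $q=0$ and $\Lambda=H/4$ if $q=1$. The walk is then symmetric, with $\mathbb E_yT_{y+1}=2y$. All its expected hitting times are at most $4H^2$, so $C^\theta\le1/\rho+4H^2$.

Let $\tau_t=\Pr(N\ge t)$ when the estimator runs on the MDP with the single state $0$ and zero reward and cost. This sequence is nonincreasing, and $\sum_t\tau_t<\infty$ by hypothesis.

*Unbiasedness constrains every exit time.* Fix $H$. Run the estimator for $\iota=0$ and $\iota=1$ with the same states, actions and private randomness. Let $Z$ be the output for $\iota=1$ minus the output for $\iota=0$. The number $\gamma_t=\mathbb E[Z\mid T_1=t]$ does not depend on $\rho$. Unbiasedness gives the absolutely convergent identity
$$\sum_{t\ge1}\rho(1-\rho)^{t-1}(\gamma_t-\Lambda)=0\qquad\text{for all }\rho\in(0,1).$$
A power series that vanishes on an interval has zero coefficients. Therefore $\gamma_t=\Lambda$ for every $t$.

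*Rare long runs force a large variance.* Given $T_1=t$, the first $t-1$ transitions look exactly like those of the one-state MDP. So with conditional probability $1-\tau_t$, both runs stop before time $t$ and $Z=0$. By Cauchy–Schwarz,
$$\Lambda^2\le\tau_t\,\mathbb E[Z^2\mid T_1=t].$$
Take $\rho=1/m$ with $m\ge2$. Then $\Pr(T_1\ge m)\ge1/e$, and $\tau_t\le\tau_m$ for $t\ge m$. It follows that
$$\mathbb EZ^2\ge\Lambda^2/(e\tau_m).$$

Choose $H=1$ if $q=0$, and $H=\lfloor\sqrt m\rfloor$ if $q=1$. In both cases $C^\theta\le5m$ and $m^q/64\le\Lambda^2\le m^q$. The variance hypothesis gives $\mathbb EZ^2\le m^q(20\,v(5m)+1)$. Combining the two bounds,
$$\frac1{20\,v(5m)+1}\le64e\,\tau_m.$$
The right side is summable in $m$. Since $v$ is positive and nondecreasing, $\sum_m1/v(m)<\infty$. ∎

## Appendix E. Unichain CMDP Regret Analysis

**Proof of Theorem 5.** For the analysis, let the algorithm continue past time $T$. Let $\mathcal H_k$ be the history before $Q_k$ is drawn. Let $t_k$ and $N_k$ be the starting time and length of epoch $k$. Put
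$$\hat\omega_k=\hat\omega_r+\lambda_k\hat\omega_c,\qquad \Sigma=\kappa^2\log^2(2\kappa),\qquad \mathrm{gap}_\lambda(\theta)=J_r^*-J_r(\theta)-\lambda J_c(\theta).$$
By Theorem 3, $\hat\omega_k$ and $\hat J_c$ are unbiased given $\mathcal H_k$, with conditional second moments $\lesssim\Sigma$.

*Step 1: stopped sums.* Let $K\le T$ be a random index with $\{k<K\}\in\mathcal H_k$ for all $k$. Smoothness of $\log\pi_\theta$ gives
$$\alpha\,\mathbb E_{\nu^*}[\psi]^\top\hat\omega_k\le\mathcal K(\theta_k)-\mathcal K(\theta_{k+1})+\tfrac12G_2\alpha^2\|\hat\omega_k\|^2,$$
where $\psi$ is evaluated at $\theta_k$. By stationarity, $\mathbb E_{\nu^*}A_g^\theta=J_g^*-J_g(\theta)$. Since $J_c^*\ge0$, the conditional mean of the left side is at least $\alpha(\mathrm{gap}_{\lambda_k}(\theta_k)-\sqrt{2\epsilon_{\rm bias}})$.

For fixed $\lambda\in[0,2/\delta]$, nonexpansiveness of the projection gives
$$\alpha(\lambda_k-\lambda)\hat J_c\le\tfrac12(\lambda_k-\lambda)^2-\tfrac12(\lambda_{k+1}-\lambda)^2+\tfrac12\alpha^2\hat J_c^2.$$
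Add the two inequalities, sum over $k<K$, and take expectations. This yields a number $\mathcal B\ge0$, independent of $K$ and $\lambda$, with
$$\mathbb E\sum_{k<K}\mathrm{gap}_\lambda(\theta_k)\le\mathcal B\lesssim T\sqrt{\epsilon_{\rm bias}}+(\mathcal K(\theta_0)+\Sigma)\sqrt T.\tag{10}$$

*Step 2: from epochs to time.* Let $\vartheta_t$ be the parameter in use at time $t$. Then
$$\sum_{t<T}\mathrm{gap}_\lambda(\vartheta_t)=\sum_{i=1}^T\sum_k\mathbf 1\{N_k\ge i\}\,\mathbf 1\{t_k\le T-i\}\,\mathrm{gap}_\lambda(\theta_k).$$
The length $N_k$ is independent of $\mathcal H_k$. For each $i$, (10) applies with $K=\#\{k:t_k\le T-i\}$. Hence
$$\mathbb E\sum_{t<T}\mathrm{gap}_\lambda(\vartheta_t)\le\sum_i\Pr(N\ge i)\,\mathcal B\le3\mathcal B.\tag{11}$$
Taking $\lambda=0$ bounds $\mathbb E\sum_{t<T}(J_r^*-J_r(\vartheta_t))$ by $3\mathcal B$.

A unichain CMDP is a linear program over stationary occupancy measures (Altman, 1999, Chapter 4). Duality provides $\lambda^*\ge0$ with $J_r^\pi+\lambda^*J_c^\pi\le J_r^*$ for every stationary $\pi$. Assumption 2 forces $\lambda^*\le1/\delta$. Since $\mathrm{gap}_{\lambda^*}\ge0$, we have $\mathrm{gap}_{2/\delta}\ge-(2/\delta-\lambda^*)J_c$. So (11) gives
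$$-\mathbb E\sum_{t<T}J_c(\vartheta_t)\le3\delta\mathcal B.$$

*Step 3: realized rewards and costs.* The Bellman equation gives
$$\mathbb E\big[g(s_t,a_t)-J_g(\vartheta_t)\big]=\mathbb E\big[V_g^{\vartheta_t}(s_t)-V_g^{\vartheta_t}(s_{t+1})\big].$$
Summing (9) over $j$ gives $\mathbb E\|\hat\omega_k\|\lesssim\sqrt\kappa\log(2\kappa)$. Summation by parts and Lemma 8 then yield
$$\Big|\mathbb E\sum_{t<T}\big(g(s_t,a_t)-J_g(\vartheta_t)\big)\Big|\lesssim\kappa+\kappa^{3/2}\alpha\sum_{k<T}\mathbb E\|\hat\omega_k\|\lesssim\Sigma\sqrt T.$$
Adding this to the bounds of Step 2 completes the proof. ∎

## Appendix F. Computation

**Proof of Proposition 6.** (a) Sampling uniformly from a class amounts to sampling a uniform Eulerian trail of a directed multigraph. This takes expected polynomial time (Kandel et al., 1996).

Replace each class average on $n=2^j$ transitions by the mean of $n^4$ independent samples. The added error is centered given the path. By (12), its $L^4$ norm is $\lesssim n^{-2}\le\epsilon_j^2$. For the matrix terms this uses $d\le G_1^2/\mu$, which follows from $\operatorname{tr}F\le G_1^2$. All means and bounds in Appendix C are therefore preserved.

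(b) In this part, constants in moment bounds may depend on the instance. On a segment of length $n=2^j$, let $\hat x$ be a most visited state, with ties broken by a fixed order. Using one draw of the labels and order $m=3$ in Appendix B, set
$$\tilde D_jf=\begin{cases}\frac1n\sum_tR_tf_t,&L_{\hat x}\le n/16,\\ \Delta_jf,&\text{otherwise.}\end{cases}$$
The state $\hat x$ is constant on each class, and permuting its excursions preserves $L_{\hat x}$. By (4), the conditional mean of $\tilde D_jf$ given the class is $D_jf$.

The state $\hat x$ is visited at least $n/|\mathcal S|$ times, where $|\mathcal S|$ is the number of states. So it is transient with exponentially small probability. Applying Lemma 7(c) to each recurrent state gives $\mathbb E(L_{\hat x}/n)^{12}=O(n^{-11})$. Hence $\|\tilde D_jf\|_4=O(n^{-2})$.

Use $\tilde D_j$ in place of $D_j$. In place of $\langle B_j-B_{j-1}\rangle$, use
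$$B_j-B_{j-1}+\bar B\,\big[(\Delta_j-\tilde D_j)(\psi\psi^\top)\big]\,\bar B,\qquad \bar B=\Phi\Big(\frac1n\sum_{t\le n}\psi_t\psi_t^\top\Big).$$
Draw independent labels for each use. Since $\bar B$ is constant on each class, the added term has mean zero.

By (7) and Lemma 7(d), both $\bar B-F^{-1}$ and $\Delta_j(\psi\psi^\top)$ are $O(n^{-1/2})$ in $L^4$. So (8) shows that the replacement is $O(1/n)$ in $L^2$.

As in Appendix C, all level terms keep their means and have $L^2$ norm $O(2^{-j})$. Level $j$ processes $O(j+1)$ segments, each by sorting, in $O_d((j+1)^22^j)$ operations in total. With $p_j\propto2^{-3j/2}$, the variance and the expected number of operations are both finite. ∎

## Appendix G. Auxiliary Lemmas

We use the following consequence of Pinelis (1994, Theorem 3.5). If $X_1,\dots,X_k$ are martingale differences in a Euclidean space with $\|X_i\|\le y$, then, with a constant independent of the dimension,
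$$\|X_1+\dots+X_k\|_4\lesssim y\sqrt k.\tag{12}$$

**Lemma 7.** Under Assumption 1:

(a) $\kappa_\theta\le C^\theta$.

Moreover, let $x$ be a state and $u\ge1$ a number with $\max_s\mathbb E_sT_x\le2u$. Put $b=\lceil4u\rceil$. The following hold from every initial state.

(b) $\Pr(T_x>ib)\le2^{-i}$ for all integers $i\ge0$.

(c) For $n\ge u$ and $p\ge1$, $\mathbb E(L_x/n)^p\lesssim(u/n)^{p-1}$.

(d) For $\|f\|\le1$ and $\chi\in\{\varphi,1\}$,
$$\Big\|\frac1n\sum_{t=1}^n\chi(t/n)f_t-\nu^\theta f\Big\|_4\lesssim\min\{1,u/n\}^{1/2}.$$

*Proof.* (a) Averaging the definition of $C^\theta_{\rm tar}$ over $s\sim d^\theta$ shows that some recurrent $x$ has $\sum_yd^\theta(y)\mathbb E_yT_x\le C^\theta_{\rm tar}$. For recurrent $s$, average the inequality $\mathbb E_sT_x\le\mathbb E_sT_y+\mathbb E_yT_x$ over $y\sim d^\theta$. This gives $\mathbb E_sT_x\le2C^\theta_{\rm tar}$. A transient start adds at most $C^\theta_{\rm hit}$.

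(b) This follows from Markov's inequality and the Markov property.

(c) If $L_x>(y+2)b$ for an integer $y\ge0$, then the path avoids $x$ throughout $[ib,(i+y)b]$ for some $1\le i\le n/b$. By (b), this has probability at most $(n/b)2^{-y}$. Summing the tail gives $\mathbb EL_x^p\lesssim b^p(1+n/b)\lesssim u^{p-1}n$.

(d) We may assume $n\ge u$. Let $\bar f=f-\nu^\theta f$ and $h(s)=\mathbb E_s\sum_{t=1}^{T_x}\bar f_t$, so that $\|h(s)\|\le4u$.

The equation $h(s)=\mathbb E_s[\bar f_1+h(s_1)]$ holds for $s\ne x$ by conditioning on the first step. Its two sides have the same $d^\theta$-mean and $d^\theta(x)>0$, so it also holds at $x$. Telescoping gives $\|\mathbb E_s\sum_{t=1}^k\bar f_t\|\le8u$ for all $s$ and $k$. Summation by parts then gives
$$\Big\|\mathbb E\Big[\sum_{k<t\le n}\chi(t/n)\bar f_t\ \Big|\ \mathcal F_k\Big]\Big\|\lesssim u.$$

Consider the Doob martingale of $\sum_{t\le n}\chi(t/n)\bar f_t$, sampled at multiples of $b$. Its initial value and each of its $\lceil n/b\rceil$ increments have norm $\lesssim u$. By (12), its final value has $L^4$ norm $\lesssim\sqrt{nu}$. Since $\frac1n\sum_t\chi(t/n)=1+O(1/n)$, the claim follows. ∎

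**Lemma 8.** Under Assumptions 1 and 3, normalize $V_g^\theta$ to vanish at one fixed state. Then $|V_g^\theta(s)|\lesssim\kappa$ and $\|\nabla_\theta V_g^\theta(s)\|\lesssim\kappa^{3/2}$.

*Proof.* Fix a parameter value. By continuity, some state $x$ satisfies $\max_s\mathbb E_s^\theta T_x\le4\kappa$ for all nearby $\theta$. The function $h$ in the preceding proof solves the Poisson equation, whose solution is unique up to a constant. Therefore
$$V_g^\theta(s)-V_g^\theta(x)=\sum_{t\ge1}\mathbb E_s^\theta\big[(g_t-J_g(\theta))\mathbf 1\{T_x\ge t\}\big],$$
and this is $O(\kappa)$.

By the likelihood-ratio identity and Cauchy–Schwarz, the gradient of the $t$-th term has norm at most
$$2G_1\sqrt{t\Pr(T_x\ge t)}+\|\nabla J_g\|\Pr(T_x\ge t).$$
By Lemma 7(b) and (6), these bounds are locally uniformly summable, with sum $\lesssim\kappa^{3/2}$. Subtracting the same expression at the normalizing state proves both claims. ∎

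## Appendix H. Limitations and Future Work

The estimators must recognize when a state recurs, so the results do not cover partial observation or continuous state spaces without atoms. The variance criterion is sharp in its dependence on $C$, but we have not optimized the constants, which involve derivatives of the window. We prove the sharp variance bounds for the implementation in Proposition 6(a), and only finite variance for the faster one in Proposition 6(b). Finally, Theorem 5 inherits the global Fisher condition and the term $T\sqrt{\epsilon_{\rm bias}}$ from earlier work, and we do not claim that its dependence on $\kappa$ is optimal.
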